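\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}

\title{On the First Failure of the Griesmer Bound\\ for Systematic Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the least distance at which a $q$-ary systematic code violates the Griesmer bound is exactly $q^2+1$, for every prime power $q\ge3$ except possibly $4$, $5$ and $9$. For binary codes it is $9$. We also show that, for large $q$ and $j$ up to a constant multiple of $q/\log q$, the least distance at which a systematic code is $j$ symbols shorter than the bound is exactly $q^{j+1}+1$.
\end{abstract}

\section{Introduction}

The Griesmer bound is a theorem about linear codes, but at small distances it holds for systematic codes too. We ask for the first distance $D(q)$ at which it fails.

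Bellini \cite{Bel} proved the bound for systematic codes when $d\le q$, when $d\le4$, and when $q=2$ and $d\le6$. Guerrini, Meneghetti and Sala \cite{GMS} reached $d\le2q$. The best range known is due to Alderson \cite{Ald} and applies to all codes with $q^k$ words: it is $d\le q^2$, and $d\le8$ if $q=2$. In the other direction, the systematic counterexamples of \cite{BGMS,GMS} are binary and give $D(2)\le18$. Additive codes provide many improvements on linear codes \cite{Kur}, but only over non-prime fields.

We prove that
\[
D(q)=q^2+1\quad\text{for $q=3,7,8$ and every prime power $q\ge11$},
\qquad D(2)=9 .
\]
So Alderson's range cannot be enlarged over any of these fields, which include all prime fields but $\F_5$. For $q=4,5,9$ we do not determine $D(q)$.

For large $q$ we also find the exact optimal length at the distances $aq^{k-1}+e$, where $a\ge1$, $1\le e\le q/4$ and $3\le k\le cq/\log_2q$, with $c>0$ an absolute constant. It is $k-2$ less than the Griesmer bound, and no code with $q^k$ words can save more.

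The main construction removes $q+1$ coordinates from a simplex code and replaces them by a code over a smaller alphabet. The symbols left unused then separate the words that agreed on all the removed coordinates.

\section{The Griesmer and Plotkin Bounds}

Throughout, $q$ is a prime power. An $(n,q^k,d)_q$ code is a set of $q^k$ words of $\F_q^n$ at pairwise distance at least $d$. It is \emph{systematic} if its projection on some $k$ coordinates is a bijection onto $\F_q^k$. Let $N_q(k,d)$ be the least length of an $(n,q^k,d)_q$ code and $S_q(k,d)$ the least length of a systematic one. Put
\[
g_q(k,d)=\sum_{i=0}^{k-1}\left\lceil\frac d{q^i}\right\rceil,
\qquad \theta_k=\frac{q^k-1}{q-1}.
\]
For $j\ge1$, let $D_j(q)$ be the least $d$ such that $S_q(k,d)\le g_q(k,d)-j$ for some $k$, or $\infty$ if there is none. Thus $D(q)=D_1(q)$. The two classical bounds are as follows.

\begin{theorem}[Griesmer bound \cite{Gri,SS}]
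A linear $(n,q^k,d)_q$ code has $n\ge g_q(k,d)$.
\end{theorem}

\begin{theorem}[Plotkin bound, see {\cite[Theorem 4]{GMS}}]\label{plotkin}
Any $(n,q^k,d)_q$ code has $n\ge\sum_{i=0}^{k-1}d/q^i$.
\end{theorem}

The case $r=2$ of the next lemma is in \cite[Corollary 5.3]{Ald}, and the same shortening argument gives the general case.

\begin{lemma}\label{lower}
If $r\ge2$ and $d\le q^r$, then $N_q(k,d)\ge g_q(k,d)-(r-2)$ for all $k$. In particular $D_j(q)\ge q^{j+1}+1$.
\end{lemma}
\begin{proof}
The case $k=1$ is trivial. For $k\ge2$, the integer $g_q(k,d)$ exceeds the sum in Theorem \ref{plotkin} by less than $k-1$. Hence, for every $d$,
\begin{equation}\label{gap}
N_q(k,d)\ge g_q(k,d)-(k-2),
\end{equation}
which settles $k\le r$. If $k>r$, some $q^r$ codewords agree in the first $k-r$ coordinates, so $N_q(k,d)\ge N_q(r,d)+k-r$. Since $d\le q^r$ we also have $g_q(k,d)=g_q(r,d)+k-r$, and the claim follows from the case $k=r$. For the last statement take $r=j+1$.
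\end{proof}

For $q\ge7$ our codes will come from the following object.

\begin{definition}
Let $T,e\ge1$. A \emph{$(T,e)$-system} is a family of $q^2$ subsets of $\F_q^{\,q+2+e}$, called \emph{clusters}, such that:
\begin{enumerate}
\item each cluster has at least $T$ words, at pairwise distance at least $e$;
\item two words from different clusters agree in at most two coordinates.
\end{enumerate}
\end{definition}

Only equality of symbols matters here, so in each coordinate we may use any alphabet of size $q$. The next lemma is an instance of Construction X of Sloane, Reddy and Chen \cite{SRC}, modified so that the appended word varies inside each coset.

\begin{lemma}\label{glue}
Let $k\ge3$, $a\ge1$, $1\le e\le q$ and $d=aq^{k-1}+e$. If a $(q^{k-2},e)$-system exists, then
\[
N_q(k,d)=S_q(k,d)=a\theta_k+e+1=g_q(k,d)-(k-2).
\]
In particular, if a $(q,1)$-system exists, then $S_q(3,q^2+1)=q^2+q+3$ and $D(q)=q^2+1$.
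\end{lemma}
\begin{proof}
Write a message as $(u,z)\in\F_q^2\times\F_q^{k-2}$. Choose one nonzero linear form on $\F_q^k$ from each of the $\theta_k$ proportionality classes. At a nonzero message exactly $q^{k-1}$ of these forms are nonzero. There are $q+1$ forms that depend only on $u$, and if $u\ne0$ exactly $q$ of them are nonzero.

List every form $a$ times, and then remove one copy of each of those $q+1$ forms. The remaining list defines a linear map $L$ with $a\theta_k-q-1$ coordinates. For $(u,z)\ne0$ the weight of $L(u,z)$ is
\[
aq^{k-1}-q\quad\text{if }u\ne0,\qquad\qquad aq^{k-1}\quad\text{if }u=0 .
\]
Both numbers are positive, so $L$ is injective and $k$ of its coordinates are linearly independent.

Index the clusters by $u\in\F_q^2$, and let $z\mapsto\varphi(u,z)$ be an injection of $\F_q^{k-2}$ into the cluster with index $u$. The words
\[
\bigl(L(u,z),\varphi(u,z)\bigr)
\]
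form a systematic code of length $a\theta_k+e+1$. Two of them with different $u$ are at distance at least $(aq^{k-1}-q)+(q+e)=d$. Two with the same $u$ are at distance at least $aq^{k-1}+e=d$.

Conversely, $\sum_{i=0}^{k-1}d/q^i>a\theta_k+e$, so Theorem \ref{plotkin} gives $N_q(k,d)\ge a\theta_k+e+1$. Since $\lceil e/q^i\rceil=1$ for $i\ge1$, we have $g_q(k,d)=a\theta_k+e+k-1$.

For the last statement take $k=3$ and $a=e=1$, and use Lemma \ref{lower}.
\end{proof}

\section{The case $q\ge11$}

We start from the affine functions on a second field $\F_P$ and identify their values in pairs. This roughly halves the alphabet, and two different words still agree at most twice. The same folding is used to obtain semibiplanes from involutions of projective planes \cite{Hug}. We then split some of the symbols in two, and allow either half to be used at each occurrence.

\begin{lemma}\label{fold}
Let $P$ be a prime power with $q\le P\le2q$, and let $m,\ell$ be integers with $3\le m\le P$ and $\ell\ge1$. Put $h=2q-2\lceil P/2\rceil$ and
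\begin{equation}\label{tail}
\tau=\binom Ph^{-1}\sum_{i=0}^{\ell-1}\binom mi\binom{P-m}{h-i}.
\end{equation}
There is a family of subsets of $\F_q^m$, in which words from different members agree in at most two coordinates, consisting of:
\begin{enumerate}
\item at least $\binom P2-\bigl\lfloor\tau\binom P2\bigr\rfloor$ sets, each containing an isometric copy of the Hamming cube $\{0,1\}^\ell$;
\item $h$ further sets, each with $m+1$ words.
\end{enumerate}
\end{lemma}
\begin{proof}
On $\F_P$ let $\sigma(y)=-y$ if $P$ is odd, and $\sigma(y)=y+1$ if $P$ is even. This affine involution has $\lceil P/2\rceil$ orbits, of which $\lfloor P/2\rfloor$ have size two. Since $0\le h/2\le\lfloor P/2\rfloor$, we can choose $h/2$ orbits of size two. Let $U$ be their union, so $|U|=h$. Assign two symbols to each chosen orbit and one symbol to every other orbit. This uses $\lceil P/2\rceil+h/2=q$ symbols.

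Index the coordinates by an $m$-subset $X$ of $\F_P$, to be chosen below. For a polynomial $f$ over $\F_P$ of degree at most one, define the \emph{box}
\[
B_f=\{(w_x)_{x\in X}:\ w_x\text{ is a symbol of the orbit of }f(x)\text{ for all }x\in X\}.
\]
Then $B_f=B_{\sigma\circ f}$, and $B_f$ is isometric to $\{0,1\}^{t(f)}$, where $t(f)=|X\cap f^{-1}(U)|$.

Suppose that $g\notin\{f,\sigma\circ f\}$. If a word of $B_f$ and a word of $B_g$ agree at $x$, then $g(x)=f(x)$ or $g(x)=\sigma(f(x))$. Each equation has at most one solution, so the words agree in at most two coordinates.

The nonconstant polynomials fall into $\binom P2$ pairs $\{f,\sigma\circ f\}$, and each has $|f^{-1}(U)|=h$. If $X$ is uniformly random, then $t(f)$ is hypergeometric and $\Pr[t(f)<\ell]=\tau$. So for some $X$ at most $\lfloor\tau\binom P2\rfloor$ pairs have $t(f)<\ell$. The boxes of the other pairs are the sets in (1).

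The constants in $U$ give $h/2$ more boxes, each isometric to $\{0,1\}^m$. In each of them take the two balls of radius one around $0\cdots0$ and $1\cdots1$. Each ball has $m+1$ words, and words from opposite balls agree in at most two coordinates. These are the sets in (2).
\end{proof}

The number \eqref{tail} is $\Pr[Y<\ell]$ for a hypergeometric variable $Y$, whose mean and variance are
\begin{equation}\label{moments}
\mu=\frac{mh}P,\qquad v=\mu\Bigl(1-\frac hP\Bigr)\frac{P-m}{P-1}.
\end{equation}

\begin{theorem}\label{main}
For every prime power $q\ge11$ there is a systematic $(q^2+q+3,\,q^3,\,q^2+1)_q$ code, and $D(q)=q^2+1$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{fold} with $m=q+3$ and $\ell=\lceil\log_2q\rceil$. Every set in the family has at least $q$ words, so any $q^2$ of them form a $(q,1)$-system. By Lemma \ref{glue} it suffices to find a prime power $P$ with $q+3\le P\le2q$ and
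\[
R:=\binom P2-\left\lfloor\tau\binom P2\right\rfloor+h\ \ge\ q^2 .
\]

\emph{First let $q\ge53$.} By Breusch's theorem \cite{Bre}, the interval $[n,9n/8]$ contains a prime for every integer $n\ge48$. With $n=\lceil3q/2\rceil$ we get a prime $P=\rho q\ge80$ with $1.5\le\rho\le1.7$. Here $h=(2-\rho)q-1$. Since $4(2-\rho)q\ge q+3$, formula \eqref{moments} gives
\[
\mu\ge\frac{(2-\rho)(q-1)}\rho\ge\frac{3(q-1)}{17},
\qquad v\le\mu\,\frac{\rho-1}\rho .
\]
If $q\le64$ then $\ell-1=5$. If $q>64$ then $\ell-1\le\log_2(q-1)\le3(q-1)/32$. In both cases $\ell-1\le0.55\mu$. Put $\delta=0.45\mu$. Then
\[
\frac{\delta^2}v\ \ge\ \frac{0.2\,\mu\rho}{\rho-1}\ \ge\ \frac{10.4\,(2-\rho)}{\rho-1}\ \ge\ \frac{2.03}{\rho^2-2.03}.
\]
The last step holds because $10.4(2-\rho)(\rho^2-2.03)-2.03(\rho-1)$ is concave on $[1.5,1.7]$ and positive at both ends. By Cantelli's inequality,
\[
\tau\le\Pr[Y\le\mu-\delta]\le\frac v{v+\delta^2}\le1-\frac{2.03}{\rho^2}.
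\]
Therefore
\[
R\ge\binom P2\frac{2.03}{\rho^2}=1.015\Bigl(1-\frac1P\Bigr)q^2>q^2 .
\]

\emph{Now let $11\le q\le49$.} The table gives a suitable $P$ for each prime power in this range. The fifth column is an upper bound on \eqref{tail}. It is $0$ when $m+h-P\ge\ell$, and in the other rows the sum has at most five terms.
\[
\begin{array}{r|rrr|l|rr}
q&P&h&\ell&\tau\le&R&q^2\\\hline
11&16&6&4&0&126&121\\
13&19&6&4&0.021&174&169\\
16&23&8&4&0&261&256\\
17&25&8&5&0.024&301&289\\
19&27&10&5&0&361&361\\
23&37&8&5&0.1631&566&529\\
25&37&12&5&0.0002&678&625\\
27&41&12&5&0.0007&832&729\\
29&43&14&5&0.0001&917&841\\
31&47&14&5&0.0001&1095&961\\
32&47&16&5&0.0001&1097&1024\\
37&53&20&6&0&1398&1369\\
41&59&22&6&0&1733&1681\\
43&61&24&6&0&1854&1849\\
47&67&26&6&0&2237&2209\\
49&71&26&6&0&2511&2401
\end{array}
\]
In every row $R\ge q^2$.
\end{proof}

\section{The case of large $q$ and higher dimension}

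For large $q$ most boxes have exponentially many words, and Theorem \ref{main} used only $q$ from each. The surplus lets us raise both the dimension and the distance.

\begin{theorem}\label{high}
There are absolute constants $c>0$ and $q_0$ with the following property. Let $q\ge q_0$ be a prime power, and let $a,e,k$ be integers with
\[
a\ge1,\qquad 1\le e\le\frac q4,\qquad 3\le k\le\frac{cq}{\log_2q}.
\]
Then, for $d=aq^{k-1}+e$,
\[
N_q(k,d)=S_q(k,d)=a\theta_k+e+1=g_q(k,d)-(k-2).
\]
\end{theorem}
\begin{proof}
We take $q$ sufficiently large throughout. By the prime number theorem there is a prime $P$ with $1.42q\le P\le1.425q$. Put $e_0=\lfloor q/4\rfloor$, and apply Lemma \ref{fold} with $m=q+2+e_0\le P$ and $\ell=\lceil0.503q\rceil$. By \eqref{moments},
\[
\mu\ge1.25q\cdot\frac{0.575q-1}{1.425q}\ge0.504q,\qquad v\le m\le2q .
\]
Chebyshev's inequality gives $\tau\le2q/(0.001q)^2$, which tends to $0$. Since $1.42^2/2>1$, the family has at least $q^2$ members that contain a copy of $\{0,1\}^\ell$.

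Let $H$ be the binary entropy function and put $c=(1-H(0.498))/2>0$. We have $e_0\le0.498\ell$. By the Gilbert--Varshamov bound, $\{0,1\}^\ell$ contains at least
\[
2^{(1-H(0.498))\ell}\ge2^{cq}\ge q^{k-2}
\]
words at pairwise distance at least $e_0$. Keeping only these words in $q^2$ of the cubes, we get a $(q^{k-2},e_0)$-system. Deleting $e_0-e$ coordinates turns it into a $(q^{k-2},e)$-system, and Lemma \ref{glue} applies.
\end{proof}

These codes attain equality in \eqref{gap}. For $a=e=1$ they do so at the first distance that Lemma \ref{lower} allows.

\begin{corollary}
If $q\ge q_0$ is a prime power and $1\le j\le cq/\log_2q-2$, then $D_j(q)=q^{j+1}+1$.
\end{corollary}
\begin{proof}
Combine Lemma \ref{lower} with Theorem \ref{high} for $k=j+2$ and $a=e=1$.
\end{proof}

\section{The case $q=7,8$}

A \emph{difference matrix} over $\F_p$ is a matrix in which the difference of any two distinct rows contains every element of $\F_p$ equally often.

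\begin{theorem}
There is a systematic $(59,7^3,50)_7$ code, and $D(7)=50$.
\end{theorem}
\begin{proof}
By Lemma \ref{glue} we need a $(7,1)$-system, that is, $49$ suitable clusters of length $10$.

There is a $10\times10$ difference matrix over $\F_5$ \cite{Jun}. Subtracting the first row from all rows, we may assume that it is zero. Add each of the five constant words to each row. We obtain $50$ words, any two of which agree in at most two coordinates. Five of them are constant, and each of the other $45$ contains every symbol exactly twice.

Introduce two new symbols $0'$ and $1'$. The box of a word consists of all words obtained from it by changing some of its entries $0$ to $0'$ and some of its entries $1$ to $1'$. Words from different boxes still agree in at most two coordinates. The $45$ nonconstant words have boxes of size $16$, which we take as clusters. The boxes $\{0,0'\}^{10}$ and $\{1,1'\}^{10}$ each contain two opposite balls of radius one, as in Lemma \ref{fold}. These give four more clusters, of size $11$.
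\end{proof}

\begin{theorem}
There is a systematic $(75,8^3,65)_8$ code, and $D(8)=65$.
\end{theorem}
\begin{proof}
We construct an $(8,1)$-system. Write $\F_4=\{0,1,\omega,\omega^2\}$, and let $W$ be the $\F_2$-subspace of $\F_4^3$ spanned by
\[
(0,1,\omega^2),\qquad(\omega,0,1),\qquad(1,\omega,0).
\]
Its other nonzero vectors are
\[
(\omega,1,\omega),\qquad(\omega^2,\omega,1),\qquad(1,\omega^2,\omega^2),\qquad(\omega^2,\omega^2,\omega),
\]
and the products of their entries are $\omega^2,1,\omega,\omega^2$.

Let $G$ be the group of the nine diagonal $3\times3$ matrices over $\F_4$ with determinant $1$. It acts regularly on the nine vectors with a given support of size two. It also acts regularly on the nine vectors with a given nonzero product of entries. Hence the number of $\eta\in G$ with $y\in\eta W$ is $0$ if $y$ has weight one, $1$ if $y$ has weight two, and at most $2$ if $y$ has weight three.

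Choose distinct $\eta_1,\dots,\eta_8\in G$. For each of the $64$ vectors $y\in\F_4^3$ form the cluster of the eight words
\[
\bigl((y_1,b_1),\,(y_2,b_2),\,(y_3,b_3),\ y+\eta_1W,\ \dots,\ y+\eta_8W\bigr),
\qquad b\in\{0,1\}^3 .
\]
There are $11$ coordinates, each with an alphabet of size $8$. Take words from the clusters of $y\ne y'$, and let $w$ be the weight of $y-y'$. They agree in at most $3-w$ of the first three coordinates and in at most $w-1$ of the last eight, so in at most two altogether. Lemma \ref{glue} completes the proof.
\end{proof}

\section{The case $q=2,3$}

Here we use Construction X in its original form \cite{SRC}. For $q=2$ and $q=3$ there is a $12\times12$ difference matrix over $\F_q$. The first comes from a Hadamard matrix of order $12$, and the second is due to Seiden \cite{Sei} (see also \cite[Chapter 6]{HSS}). Let $\mathbf 1$ be the all-one word of length $12$. For distinct rows $r,r'$ and any $z,z'\in\F_q$, the words $r+z\mathbf 1$ and $r'+z'\mathbf 1$ are at distance $12-12/q$.

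\begin{theorem}
There is a systematic $(15,3^3,10)_3$ code, and $D(3)=10$.
\end{theorem}
\begin{proof}
Index nine rows $r_u$ of the ternary matrix by $u\in\F_3^2$, and take the words
\[
(u_1,\ u_2,\ u_1+u_2,\ r_u+z\mathbf 1),\qquad u\in\F_3^2,\ z\in\F_3 .
\]
The first, second and fourth coordinates determine $(u,z)$, so the code is systematic. Words with different $u$ are at distance at least $2+8=10$, and distinct words with the same $u$ are at distance $12$. Since $g_3(3,10)=10+4+2=16$, we get $D(3)\le10$. Lemma \ref{lower} gives equality.
\end{proof}

\begin{theorem}
There is a systematic $(18,2^4,9)_2$ code, and $D(2)=9$.
\end{theorem}
\begin{proof}
Index eight rows $r_u$ of the binary matrix by $u\in\F_2^3$, and take the words
\[
(u_1,\ u_2,\ u_3,\ u_1+u_2,\ u_1+u_3,\ u_2+u_3,\ r_u+z\mathbf 1),\qquad u\in\F_2^3,\ z\in\F_2 .
\]
The first three coordinates and the seventh determine $(u,z)$. The first six coordinates form a linear code of distance $3$, so words with different $u$ are at distance at least $3+6=9$. Distinct words with the same $u$ are at distance $12$. Since $g_2(4,9)=9+5+3+2=19$, we get $D(2)\le9$. Conversely, $N_2(k,d)\ge g_2(k,d)$ for all $k$ when $d\le8$, as Alderson \cite{Ald} deduced by shortening from \cite[Corollary 32]{GMS}.
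\end{proof}

\end{document}
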